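# A Conditional Smoothness Dichotomy for the Kernel Spatial Scan Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel spatial scan statistic of Han, Matheny and Phillips replaces disks by Gaussian kernels, and its speed was attributed to Lipschitz continuity. We ask which kernels make scanning fast. We work in fixed dimension $d\ge2$, with $n$ sites whose coordinates and case and control counts have $O(\log n)$ bits. We consider every efficiently computable, nonincreasing radial kernel that is Hölder continuous at its peak.

Suppose the kernel is infinitely differentiable away from its center, with a mild growth bound on the derivatives. Then the Bernoulli statistic over a given box of centers and range of bandwidths can be computed to inverse polynomial error in $O(n^{1+\delta})$ time, for every $\delta>0$. For **every** other kernel, distinguishing a statistic of $0$ from one of at least $n$ takes $n^{d-o(1)}$ time, even at one bandwidth. This lower bound assumes that CNF satisfiability with unbounded clause width admits no exponential speedup, even with linear advice and on infinitely many input sizes.

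For the Epanechnikov, biweight and similar compactly supported kernels, the uniform version of this hypothesis gives a lower bound of $n^{d+1-o(1)}$ for additive error $1$ over all centers and bandwidths.

## 1 Introduction

We classify the radial kernels whose spatial scan statistic can be computed in almost linear time. Subject to a hypothesis on satisfiability, the dividing line is infinite differentiability, and no finite number of derivatives is enough.

A spatial scan statistic takes sites with cases and controls, and searches for the region in which an elevated rate best explains the data [7]. With disks the search is combinatorial. Balls of one radius cut out $O(n^d)$ subsets of $n$ sites in $\mathbb R^d$, and balls of all radii cut out $O(n^{d+1})$.

Han, Matheny and Phillips [6] replaced the disk by a Gaussian kernel, obtaining the *kernel spatial scan statistic* (KSSS). They argued that it is also faster, because it is Lipschitz in the center and can be searched on a grid. Their stated worst-case time for one bandwidth is $\tilde O(\varepsilon^{-7})$, where $\varepsilon$ is the error per individual. A significance test needs the whole log-likelihood ratio to within a constant, so $1/\varepsilon$ must be about the population size. At that precision the grid loses its advantage. This leaves open whether a soft boundary helps, and which soft boundaries do.

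**Introducing the dichotomy.** The table summarizes the answer for inputs with $O(\log n)$-bit numbers. Section 2 gives the definitions and the satisfiability hypotheses H and H⁺.

| Kernels | Search over | Time |
|---|---|---|
| All smooth kernels, such as Gaussian, Laplace, Cauchy and $C^\infty$ bumps | a given box of centers and range of bandwidths | $O(n^{1+\delta})$ |
| All other kernels | a given box of centers, one bandwidth | at least $n^{d-o(1)}$, under H⁺ |
| Triangle, Epanechnikov, biweight, tricube | all centers and bandwidths | at least $n^{d+1-o(1)}$, under H |

The two lower bounds have the exponents of exhaustive search over balls.

**Related work on scanning and kernels.** Lee et al. [9] find the mode of a Gaussian kernel density estimate by polynomial approximation and real algebraic optimization. Our algorithm combines their idea with the local expansions of the fast multipole method [5].

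Lower bounds are known for halfspace discrepancy [10, 11] and unit ball placement [13]. They encode incidences with a sharp boundary. The closest classification of kernels is by Alman et al. [1]. It concerns matrix–vector products in dimension $\Theta(\log n)$, for kernels that are analytic on an interval.

We use several classical ideas:

- the encoding of assignments by residues, due to Stockmeyer and Meyer [16] and, for sparse polynomials, Plaisted [14];
- Schuler's width reduction [15];
- the random subset products of Erdős and Rényi [4];
- Maurey's sampling argument (see [3]).

**Our contributions, and their challenges.** The main contribution is the lower bound for arbitrary kernels. A kernel that is not smooth need not have a boundary or an isolated singularity. It may be rough everywhere, and only at a sparse sequence of scales, so there is no fixed feature to build a gadget on.

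We show that every such kernel can imitate a plane wave. About $L$ weighted sites on a ray reproduce the wave over a region about $L$ wavelengths wide. We choose the direction of the wave, but the kernel dictates its wavelength. We therefore encode a formula using waves of a *single* wavelength, by means of rational rotations with prescribed residues modulo many primes. About $L$ sites then search about $L^d$ assignments.

For the algorithm, the difficulty is that the likelihood is singular at rates $0$ and $1$. Monotonicity of the kernel controls this, so the rates need not be bounded away from those values.

## 2 The KSSS for a General Kernel

**Profiles.** Fix $d\ge2$. A *profile* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $1-\kappa(t)=O(t^\alpha)$ for some $\alpha>0$. We assume that it can be evaluated at rationals in time polynomial in the input length and the number of bits requested. Its kernels are
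$$K_{c,r}(x)=\kappa(\|x-c\|/r),$$
and $K_c=K_{c,1}$. Constants may depend on $\kappa$, $d$ and other fixed parameters.

A profile is *smooth* if it is $C^\infty$ on $(0,\infty)$ and
$$|t^j\kappa^{(j)}(t)|\le C_j\,(t+1/t)\qquad\text{for all } j\ge1,\ t>0 .$$
Equivalently, $f(u)=\kappa(e^u)$ satisfies $|f^{(j)}(u)|=O(\cosh u)$ for each $j$. A cusp at the center is allowed.

**The Bernoulli statistic.** Let $B\subset\mathbb R^d$ consist of $n$ sites, with $a(x)\ge0$ cases and $b(x)\ge0$ controls at $x$. This is the model of [6] with repeated points merged. Put
$$g(x)=pK(x)+q(1-K(x)),\qquad \ell(p,q,K)=\sum_{x\in B}a(x)\log g(x)+b(x)\log(1-g(x)).$$
Let $\ell_0$ be the maximum of $\ell$ subject to $p=q$. For a box $\Omega$ and an interval $[R_0,R_1]\subset(0,\infty)$, define
$$\Phi(K)=\sup_{0\le q\le p\le1}\ell(p,q,K)-\ell_0,\qquad \Phi^*=\sup_{c\in\Omega,\ r\in[R_0,R_1]}\Phi(K_{c,r}).$$
We do not divide by the population.

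The input consists of the sites, the counts, $\Omega$, $R_0$, $R_1$ and an error $\varepsilon>0$. It has *height* $U\ge n$ if all its numbers are fractions with numerator and denominator at most $U$ in absolute value. We use the word RAM.

**The hypotheses.** Here SAT means satisfiability of CNF formulas with $N$ variables and at most $2^{N^{1/4}}$ clauses of any width.

- **H.** For no $\delta>0$ does a randomized algorithm decide SAT in time $O(2^{(1-\delta)N})$.
- **H⁺.** This remains true if the algorithm receives $O(N)$ bits of advice depending only on $N$, and has to succeed only for infinitely many $N$.

H follows from the same statement for formulas with polynomially many clauses. The 3SUM and APSP hypotheses were recently refuted [2], and subexponential algorithms have been announced for formulas of bounded width [12] (see [8]). To our knowledge, these results refute neither H nor H⁺. We state the lower bounds as reductions, which hold unconditionally.

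**Theorem 1.** *If $\kappa$ is smooth, then for every $\delta>0$ a deterministic algorithm computes $\Phi^*$ to within $\varepsilon$ in time $O(nU^\delta)$.*

**Theorem 2.** *If $\kappa$ is not smooth, there is a constant $C$ with the following property. Suppose a randomized algorithm distinguishes $\Phi^*=0$ from $\Phi^*\ge n$ in time $O(n^\gamma)$, where $\gamma\ge1$, on inputs with $U\le n^C$ and $R_0=R_1=1$. Then for every $\delta>0$, SAT can be decided in randomized time $2^{(\gamma/d+\delta)N}$, with $O(N)$ bits of advice, for infinitely many $N$.*

Together these give the dichotomy under H⁺. For a smooth profile, inputs of height $n^C$ take time $O(n^{1+\delta})$ for all $C$ and $\delta>0$. For any other profile there is a $C$ for which no $O(n^{d-\delta})$ algorithm exists.

Say that $\kappa$ *has an edge* if it is continuous and strictly decreasing on $[0,1]$, and
$$\kappa(1-z)=\beta z^s+O(z^{s+1})\quad\text{as } z\downarrow0,$$
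for some $\beta>0$ and integer $s\ge1$. Examples are $(1-t)_+$, $(1-t^2)_+^s$ and $(1-t^3)_+^3$.

**Theorem 3.** *If $\kappa$ has an edge, there is a constant $C$ with the following property. Suppose a randomized algorithm computes $\sup_{c\in\mathbb R^d,\,r>0}\Phi(K_{c,r})$ to within $1$ in time $O(n^\gamma)$, where $\gamma\ge1$, on inputs with $U\le n^C$. Then SAT can be decided in randomized time $2^{\gamma N/(d+1)+o(N)}$. In particular, H implies $\gamma\ge d+1$.*

## 3 Computing the KSSS for Smooth Kernels

We may assume that $U$ is a large power of two. The population is at most $2U^2$ and $\varepsilon\ge1/U$, so an error of $O(U^{-4})$ per individual is acceptable. Put $\tau=U^{-4}$, and let $\Delta$ be a power of two within a factor $2$ of $U^{-\delta/(2d+7)}$.

### 3.1 Approximating $\ell$ with polynomials

**Extreme rates.** Apply the map $y\mapsto\tau+(1-2\tau)y$ to $p$ and $q$. Both $g$ and $1-g$ keep at least a $1-2\tau$ fraction of their values. So restricting to $p,q\in[\tau,1-\tau]$ costs $O(\tau)$ per individual.

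**Sites near the center.** Let $\varrho=U^{-1-8/\alpha}$. If $\|x-c\|\le\varrho$, then $1-K(x)=O(U^{-8})$. Replacing $K(x)$ by $1$ then changes $\log g(x)$ and $\log(1-g(x))$ by $O(\tau)$.

**Parameter boxes.** Cover $[1/U,U]$ by dyadic intervals, each of length at most $\Delta^2r$ for every $r$ in it. Cover $[\tau,1-\tau]$ likewise, with lengths at most $\Delta^2\min(p,1-p)$. Each cover needs $O(\Delta^{-2}\log U)$ intervals. Their products are the *parameter boxes* for $(r,p,q)$.

Call a site $x$ *active* for a cube $Q$ of centers if $\operatorname{dist}(x,Q)<\Delta^{-2}\operatorname{diam}Q$. The following lemma is proved in Appendix A.1.

**Lemma 4.** *There is a constant $m$ with the following property. Let $\Pi$ be a parameter box, let $Q\subset[-U,U]^d$ be a cube of diameter at least $\varrho\Delta^2/4$, and let $x$ be inactive for $Q$. Then tensor interpolation at $m^{d+3}$ equally spaced nodes approximates $\log g(x)$ and $\log(1-g(x))$ on $Q\times\Pi$ to within $O(\tau)$. The same holds for $\log p$ and $\log(1-p)$.*

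### 3.2 Adaptive gridding

For each parameter box $\Pi$, run the following procedure with $Q=[-U,U]^d$, $S=B$ and $\Psi=0$. Return the largest value recorded, minus $\ell_0$.

> **Algorithm 1.** SmoothScan$(Q,S,\Psi)$
>
> 1. Remove from $S$ each site that is inactive for $Q$. Add to $\Psi$ the interpolant on $Q\times\Pi$ of that site's term in $\ell$.
> 2. If $S\ne\emptyset$ and $\operatorname{diam}Q>\varrho\Delta^2/2$, recurse on the $2^d$ subcubes of $Q$ with copies of $S$ and $\Psi$, and return.
> 3. Add to $\Psi$ the interpolant of $a(x)\log p+b(x)\log(1-p)$ for each $x\in S$.
> 4. Record the maximum of $\Psi$ on $Q\times\Pi$ subject to $c\in\Omega$, $r\in[R_0,R_1]$ and $q\le p$, if this set is nonempty.

*Proof of Theorem 1.* The leaf cubes cover $\Omega$, and each site contributes to the polynomial of each leaf exactly once. A site that reaches step 3 is within $\varrho$ of every point of $Q$. By Lemma 4, $|\Psi-\ell|=O(U^{-2})$ on every leaf. Node values are needed only to $O(\log U)$ bits, so $\Psi$ has constant degree and rational coefficients of $O(\log U)$ bits.

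Whether the maximum in step 4 exceeds a given number is a first-order statement of constant size. By quantifier elimination [17], it can be decided with $O(1)$ arithmetic operations. Binary search then gives the maximum to within $U^{-2}$.

The recursion has $O(\log U)$ levels, and a site is active for $O(\Delta^{-2d})$ cubes on each level. The work at the children of a cube is proportional to its number of active sites. Summing over parameter boxes gives time $n\Delta^{-2d-6}\log^{O(1)}U=O(nU^\delta)$. ∎

## 4 Hardness for All Other Kernels

### 4.1 Preparing the formula

**Width.** Let $k=\lceil N^{1/3}\rceil$. While some clause has more than $k$ literals, branch as in [15]: either replace it by its first $k$ literals, or set those literals to false.

With $m$ clauses, a branch has at most $m$ steps of the first kind and $N/k$ of the second. So there are at most $(m+N+1)^{N/k}=2^{o(N)}$ resulting formulas. Repeating a randomized test $O(N)$ times on each, we may assume that the width is at most $k$.

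**Blocks.** Let $J=\lceil3\log_2N\rceil$ and $D\in\{d,d+1\}$. Split the variables into $D$ *groups*, each consisting of $\lceil N/(DJ)\rceil$ *blocks* of at most $J$ variables. Give each block its own prime $\mathfrak p\equiv1\pmod4$ in $(2^J,2^{J+1})$. For large $N$ there are enough such primes, by the prime number theorem for progressions.

A residue in $\{0,\dots,\mathfrak p-1\}$ assigns values to the block through its low-order bits, and every assignment occurs. The primes of a group have product at most $2^{N/D+o(N)}$. Any $k$ of the primes have product at most
$$P=2^{(J+1)k}=2^{O(N^{1/3}\log N)}.$$

### 4.2 From waves to likelihoods

We first reduce the statistic to a linear sum.

**Lemma 5.** *Let $w:B\to\mathbb Z$ have sum zero. Put $a=\max(w,0)$, $b=\max(-w,0)$, $Z=\sum|w(x)|$ and $G=\sum w(x)K(x)$. If $G\le0$, then $\Phi(K)=0$. If $G\ge1$, then $\Phi(K)\ge1/(4Z)$.*

*Proof.* The null rate is $1/2$. With $e(x)=2g(x)-1$,
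$$\ell-\ell_0=\sum_x a(x)\log(1+e(x))+b(x)\log(1-e(x))\le\sum_x w(x)e(x)=2(p-q)G .$$
This gives the first claim. For the second, take $q=1/2$ and $e=K/(2Z)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\ell-\ell_0\ge G/(2Z)-1/(4Z)$. ∎

The next two lemmas are the core of the argument. They are proved in Appendices A.2 and A.3.

**Lemma 6 (sites make waves).** *Suppose $\kappa$ is not smooth, and fix $\eta\in(0,1/4)$. There are arbitrarily large $L$, each with a number $\nu\in[L^{-O(1)},L^{O(1)}]$ and $O(\log L)$ bits of advice, for which the following holds.*

*Given the advice and a rational unit vector $v$ of $O(\log L)$ bits, a randomized algorithm finds $O(L^{1+2\eta})$ sites with complex weights $w$ in time $L^{1+2\eta+o(1)}$. With probability $1-O(1/L)$, we have $|\sum w(x)|\le1/L$ and*
$$\sum_x w(x)K_c(x)=e^{\mathrm i\nu\langle v,c\rangle}+O(L^{-\eta/2})\qquad\text{for all }\|c\|\le L^{1-\eta}/(4\nu).$$
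*The same holds with the constant $1$ in place of the exponential. All sites and weights have height $L^{O(1)}$, and the exponents $O(1)$ do not depend on $\eta$.*

**Lemma 7 (waves encode formulas).** *Given a SAT instance of width at most $k$, a randomized algorithm running in time $2^{o(N)}$ finds, with probability $1-o(1)$, a function*
$$W(y)=\gamma_0+\operatorname{Re}\sum_{l\ge1}\gamma_le^{\mathrm i\langle v_l,y\rangle}$$
*with the following properties.*

- *The $v_l$ are rational unit vectors of $o(N)$ bits. The number of terms and $\sum_{l\ge0}|\gamma_l|$ are $2^{o(N)}$.*
- *If the formula is satisfiable, then $W(y)\ge1$ for some $y$ with $\|y\|\le2^{N/d+o(N)}$.*
- *Otherwise $W\le-1$ on all of $\mathbb R^d$.*

*Proof of Theorem 2.* Take $L$ from Lemma 6 and put $N=\lfloor d(1-2\eta)\log_2L\rfloor$. Include $L$ and $\nu$, to $O(\log L)$ bits, in the advice. Let $\Omega$ be a rational cube centered at the origin that lies inside the ball of Lemma 6 and contains the concentric ball of $1/d$ times its radius. For large $L$, the cube $\nu\Omega$ contains the point $y$ of Lemma 7.

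Build $W$ from the formula, apply Lemma 6 to each term, multiply by $\gamma_l$, and take real parts. This gives at most $L^{1+2\eta+o(1)}$ sites whose real weights have sum $o(1)$ and satisfy
$$\sum_xw(x)K_c(x)=W(\nu c)+o(1)\qquad\text{uniformly on }\Omega.$$
Round the weights to multiples of $1/\lceil L^2\rceil$, and change one by $o(1)$ to make their sum zero. The displayed estimate still holds. Then multiply all weights by $\lceil L^2\rceil$.

By Lemma 5, $\Phi^*=0$ if the formula is unsatisfiable, and $\Phi^*\ge L^{-O(1)}$ otherwise. Pad with empty sites to $n=\lceil L^{1+3\eta}\rceil$. Multiplying all counts by an integer multiplies $\Phi^*$ by that integer, so a factor $L^{O(1)}$ makes the second case $\Phi^*\ge n$.

The height is at most $n^C$, with $C$ independent of $\eta$. The total time is $2^{o(N)}L^{(1+3\eta)\gamma}$, which is at most $2^{(\gamma/d+\delta)N}$ for small $\eta$. ∎

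## 5 Kernels with an Edge

We now prove Theorem 3. An edge provides localized bumps in place of waves, and it lets the data confine the search.

**Linear forms.** For $z\in\mathbb Z^{d-1}$ and $\theta=(\theta_0,\dots,\theta_d)$, put
$$\lambda_z(\theta)=\theta_0+\sum_{i=1}^{d-1}z_i\theta_i+\|z\|^2\theta_d,\qquad v_z=\frac{(2z,\ 1-\|z\|^2)}{1+\|z\|^2}.$$
The *base* forms use $z^0=0$, $z^i=e_i$ for $1\le i<d$, and $z^d=-e_1$. Their unit vectors $e_d,e_1,\dots,e_{d-1},-e_1$ are affinely independent. Their values $\lambda^0,\dots,\lambda^d$ determine $\theta$ by
$$\theta_0=\lambda^0,\qquad \theta_i=\lambda^i-\tfrac12(\lambda^1+\lambda^d)\ \ (1\le i<d),\qquad\theta_d=\tfrac12(\lambda^1+\lambda^d)-\lambda^0. \tag{1}$$

Use Section 4.1 with groups $0,\dots,d$. A block in group $i$ with prime $\mathfrak p$ reads the residue $\lambda^i\bmod\mathfrak p$. Call an integer *good* for a base form if it is even.

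For each of the $m$ clauses, choose $z\in[0,P)^{d-1}$ with $z\equiv z^i\pmod{\mathfrak p}$ whenever the clause meets the block of $\mathfrak p$ in group $i$. For integer $\theta$, the value $\lambda_z(\theta)$ then determines the residues of all these blocks. Call an integer *good* for this form if its residues satisfy the clause.

Let $Y=1+dP^2$. If the formula is satisfiable, the Chinese remainder theorem and (1) give an integer $\theta$ at which all forms are good and have absolute value at most an integer $M=2^{N/(d+1)+o(N)}$.

Conversely, suppose all forms are within $1/(10Y)$ of good integers at a real $\theta$. Round the base values. By (1), this gives an integer point within $1/(5Y)$ of $\theta$ in each coordinate. The coefficients of a form have absolute sum at most $2Y$, so its value moves by at most $2/5$ and lands on its good integer. Hence the formula is satisfiable.

**Light sites.** Set
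$$L=40(s+2)Y^2M,\qquad h=L^{-s-4},\qquad T=Lh,\qquad \varsigma=T/(2M).$$
Identify $(c,r)$ with $\theta$ through $\varsigma\theta=(r-1+c_d,\,2c_1,\dots,2c_{d-1},\,r-1-c_d)$. Then
$$r-1+\langle v_z,c\rangle=\varsigma\lambda_z(\theta)/(1+\|z\|^2). \tag{2}$$
The *good positions* of a form are the numbers $\varsigma\lambda/(1+\|z\|^2)$ with $\lambda$ good and $|\lambda|\le M$. Let $S_z$ contain the integers $i$ for which $ih$ is within $(s+1)h$ of a good position.

Give each clause form the multiplier $\Gamma_z=1$, and each base form $\Gamma_z=\Gamma:=2m+2$. Let $\Theta=\sum\Gamma_z=2^{o(N)}$. For each form, each $i\in S_z$ and each $0\le l\le s+1$, put weight $\Gamma_z(-1)^l\binom{s+1}l$ at $(1+(i+l)h)v_z$. Turn weights into counts as in Lemma 5. These *light* sites have total weight zero and population $Z_1=O(\Theta L)$.

The B-spline $\mathcal B(y)=\frac1{s!}\sum_l(-1)^l\binom{s+1}l(y-l)_+^s$ is nonnegative and supported on $[0,s+1]$, and its integer translates sum to $1$. Therefore
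$$\psi_z(y)=\sum_{i\in S_z}\mathcal B(y/h-i)$$
takes values in $[0,1]$ and is $O(1/h)$-Lipschitz. It equals $1$ at good positions and vanishes farther than $2(s+1)h$ from them.

**Heavy sites.** Fix a small rational constant $\zeta>0$. Define $t_1,t_2$ by $\kappa(t_1)=1-3\zeta$ and $\kappa(t_2)=2/3$. Since $t_1\to0$ as $\zeta\to0$, we may assume $t_1\le t_2/2$.

Let $\tau=h^{s+1}$, and take $Z=L^{O(1)}$ with $Z\ge Z_1/\tau^2$ and with $\zeta Z$, $Z/2$ integers. Place $Z$ individuals at each of these sites:

- the origin, with case fraction $1-\zeta$;
- a *wall* $(1+T)v_z$ for each form, with case fraction $1/2$;
- the *far site* $\lceil7/t_2\rceil e_1$, with case fraction $1/2$.

Let $\ell_H$ be their contribution to $\ell$ when $g$ equals these fractions. Write the contribution of the light sites as $-Z_1\log2+\Lambda$, and put $\mathcal E=\ell-\ell_H+Z_1\log2$. Then $\mathcal E\le\Lambda\le Z_1$. The unrestricted statistic differs from $\sup\mathcal E$ by a number computable from the counts.

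**Confining the kernel.** By Pinsker's inequality, missing a heavy fraction by more than $\tau$ costs more than $2Z\tau^2$, which makes $\mathcal E<0$. So suppose all heavy fractions are matched to within $\tau$.

Then $q\le1/2+\tau$. From $1-g(0)\ge(1-q)(1-K(0))$ we get $K(0)\ge1-3\zeta$, so $\|c\|\le t_1r$. The rate at a wall is at least $1/3$ below $g(0)$, so $K\le2/3$ there. This gives $t_2r\le1+T+t_1r$, and hence $r\le3/t_2$. The far site is therefore outside the support. It follows that
$$|q-\tfrac12|\le\tau,\qquad 2(p-q)=1+O(\zeta),\qquad K\le6\tau\text{ at every wall}.$$

Let the ray through $v_z$ leave the support at distance $1+y_z$ from the origin. The function $t(u)=\|(1+u)v_z-c\|/r$ is convex, with $t(-1)\le t_1$ and $t(T)\ge1-O(\tau^{1/s})$. Hence $y_z\le2T$.

If $y_z\le-T$, then $K$ vanishes on the light sites of this ray, and $\psi_z(y_z)=0$. Otherwise $r=1+O(t_1)$, the slope $\vartheta_z=t'(y_z)$ is $1+O(t_1)$, and for $|u|\le T$,
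$$K((1+u)v_z)=\beta\vartheta_z^s(y_z-u)_+^s+O(T^{s+1}).$$
Thus $2g-1=O(T^s)$ at all light sites. Expand the logarithms in $\Lambda$ to first order. The total error is $O(Z_1T^{s+1})=o(h^s)$, so
$$\frac{\Lambda}{\beta s!\,h^s}=2(p-q)\sum_{z:\,y_z>-T}\Gamma_z\vartheta_z^s\psi_z(y_z)+o(1). \tag{3}$$

*Proof of Theorem 3.* Suppose first that some base form has $y_z\le-T$. The multipliers in (3) then sum to at most $\Theta-\Gamma$, and $\Gamma-1\ge\Theta/(2d+4)$. For small enough $\zeta$, the value of (3) is at most $(1-2\zeta)(\Theta-1)+o(1)$.

Otherwise the boundary sphere passes within $2T$ of $d+1$ fixed, affinely independent unit vectors. So $\|c\|$ and $|r-1|$ are $O(T)$. Consequently
$$\vartheta_z=1+O(T),\qquad 2(p-q)=1-2\zeta+O(T^\alpha+\tau),$$
and $y_z$ differs from (2) by $O(T^2)=O(h/L^3)$. The value of (3) is then $(1-2\zeta)\sum\Gamma_z\psi_z(y_z)+o(1)$.

If every $\psi_z(y_z)$ is positive, each form is within $(2s+3)hY/\varsigma\le1/(10Y)$ of a good integer, and the formula is satisfiable. An unsatisfiable formula therefore gives
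$$\sup\mathcal E\le\beta s!\,h^s\big((1-2\zeta)(\Theta-1)+o(1)\big).$$

For a satisfiable formula, take $(c,r)$ from the good integer point $\theta$. All $|y_z|$ are below $T$, so the walls and the far site lie outside the support. The rates $q=1/2$ and $p=1/2+(1/2-\zeta)/K(0)\le1$ match all heavy fractions exactly. This gives
$$\mathcal E=\Lambda=\beta s!\,h^s\big((1-2\zeta)\Theta+o(1)\big).$$

The two cases differ by $\Omega(h^s)$. A separating threshold is computable, since $\beta=\kappa(1-h)/h^s+O(h)$. Multiplying all counts by $h^{-s-1}$ makes additive error $1$ sufficient. After padding, the instance has $n=L^{1+o(1)}=2^{N/(d+1)+o(N)}$ sites and height $n^{O(1)}$. ∎

## 6 Conclusion

Under H⁺, a profile admits almost linear time scanning on all inputs of polynomial height exactly when it is smooth. The advantage of the Gaussian over the disk proposed in [6] thus holds at full precision, but Lipschitz continuity does not explain it. Under H, the Lipschitz Epanechnikov kernel needs essentially cubic time in the plane when the bandwidth varies.

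The lower bounds use populations polynomially larger than the number of sites. They do not settle additive error $1$ with one individual per site. Theorem 2 also uses the prescribed box and the one-sided alternative $p\ge q$. It needs H⁺ because the scales at which an arbitrary kernel is rough may be sparse and hard to find. We do not know whether the exponent $d+1$ of Theorem 3 extends to every profile that is not smooth.

## A Proofs of the Approximation and Encoding Lemmas

### A.1 Polynomial approximation of the likelihood

*Proof of Lemma 4.* Write $K(x)=f(u)$, where $u=\log\|x-c\|-\log r$. Throughout $Q\times\Pi$ we have $|u|=O(\log U)$.

On an interval of length $\Delta$, Taylor's theorem and the equivalence of norms on polynomials of bounded degree give
$$\Delta^j\sup|\varphi^{(j)}|=O\big(\sup|\varphi|+\Delta^{l}\sup|\varphi^{(l)}|\big)\qquad(j<l).$$
Apply this to $f$ on $[u,u+\Delta]$ and to $1-f$ on $[u-\Delta,u]$. By monotonicity, their suprema are $f(u)$ and $1-f(u)$. Smoothness gives $|f^{(l)}|\le C_lU^{O(1)}$, with an exponent independent of $l$. Taking $l$ large yields
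$$|f^{(j)}(u)|=O(\Delta^{-j}\mu)\quad(j\ge1),\qquad\text{where }\mu=\min(K,1-K)+\tau .$$

Write $\bar y=\min(y,1-y)$. The definition of $g$ gives
$$\bar g\ge\tau,\qquad\bar g\ge\bar pK+\bar q(1-K),\qquad\bar g\ge|p-q|\min(K,1-K).$$
Hence $\bar p\mu$, $\bar q\mu$ and $|p-q|\mu$ are all at most $2\bar g$.

Rescale $Q\times\Pi$ to the unit cube. Since $x$ is inactive, the derivatives of $u$ of order $j\ge1$ are $O(\Delta^{2j})$. By the chain rule, those of $K$ are $O(\Delta^j\mu)$. The rates $p$ and $q$ are linear, with slopes $O(\Delta\bar p)$ and $O(\Delta\bar q)$. So the derivatives of $g$ of order $j\ge1$ are $O(\Delta^j\bar g)$.

The derivatives of order $m$ of $\log g$ and $\log(1-g)$ are therefore $O(\Delta^m)$. The same is immediate for $\log p$ and $\log(1-p)$. Interpolation has bounded norm and reproduces polynomials of degree below $m$, so its error is $O(\Delta^m)$. Choose $m$ with $\Delta^m\le\tau$. ∎

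### A.2 Making waves from a rough kernel

*Proof of Lemma 6.* Let $F(u)=f(u)/\cosh u$. This function is bounded and integrable, and has bounded variation. The profile is smooth exactly when $F$ has bounded derivatives of all orders. Since $f$ is monotone, if $F$ agrees almost everywhere with a continuous function, it agrees everywhere.

**Finding a rough scale.** Take a Littlewood–Paley decomposition $F=\sum_{i\ge0}F_i$ in $L^2$. Here $F_i=F*\omega_i$ with $\omega_i$ real and $\|\omega_i\|_1=O(1)$. For $i\ge1$, the $\omega_i$ are dilates of one Schwartz function of integral zero, and $\widehat F_i$ is supported in $2^{i-1}\le|\xi|\le2^{i+1}$. The support of $\widehat F_0$ lies in $|\xi|\le2$. Define
$$\|G\|_{[T]}=\sup_{\text{intervals }I,\ |I|=T}\|G\|_{L^2(I)},\qquad T_i=2^{-3i/4},\qquad b_i=\|F_i\|_{[T_i]}.$$

Each $F_i$ is reproduced by convolution with a Schwartz function at scale $2^{-i}$. Minkowski's inequality, and Cauchy–Schwarz on intervals of length $2^{-i}$, give
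$$\|F_i^{(m)}\|_{[T_i]}=O(2^{im}b_i),\qquad\|F_i^{(m)}\|_\infty=O(2^{im+i/2}b_i). \tag{4}$$

Bounded variation gives $\|F_i\|_1=O(2^{-i})$. Since $\|F_i\|_\infty=O(1)$, we get $b_i=O(2^{-i/2})$. If $b_i$ decayed faster than every power of $2^{-i}$, then (4) would make $\kappa$ smooth. Hence
$$\limsup_{i\to\infty} i^{-1}\log_2b_i=-(s+\tfrac12)\quad\text{for some real }s\ge0 .$$
If $s>0$, then (4) shows that the series converges uniformly and that $F$ is Hölder continuous.

Let $j$ run through a sequence attaining the limit superior, and set
$$h=2^{-j},\qquad L=h^{-1/4},\qquad T=T_j=Lh,\qquad A=h^{s+1/2}.$$
Thus $b_j=L^{o(1)}A$. We write $X\lesssim Y$ for $X\le L^{o(1)}Y$.

Call $E$ a *bump* if it is supported in an interval of length $O(T)$ and $|E^{(m)}|=O(T^{-m})$ for each $m\ge0$. For a bump $E$ and $|\xi|h\in[1/4,4]$,
$$\Big|\int F(u)E(u)e^{\mathrm i\xi u}\,du\Big|\lesssim T^{1/2}A. \tag{5}$$
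Indeed, outside $[-1/(8h),1/(8h)]$ the transform $\widehat E$ has $L^1$ and $L^2$ norms $O(L^{-m})$ for every $m$. By Plancherel's theorem, the sum of the $F_i$ with $|i-j|>4$ contributes negligibly. Cauchy–Schwarz bounds the remaining nine terms.

**Finding a frequency.** Fix an efficiently computable $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Put $\chi_t(u)=\chi((u-t)/T)$, and choose $t$ with $\|F_j\chi_t\|_2\ge b_j/2$.

By the same decay estimate, all but a negligible part of the Fourier energy of $F_j\chi_t$ lies in $|\xi|h\in[1/4,4]$. Since this function is real, Plancherel's theorem gives a positive $\xi$ in that range with
$$\Big|\int F_j\chi_te^{\mathrm i\xi u}\,du\Big|=\Omega(h^{1/2}b_j).$$

For this $\xi$, define $V(t')=\int F\chi_{t'}e^{\mathrm i\xi u}\,du$. The last displayed integral equals $\int\omega_j(y)e^{\mathrm i\xi y}V(t-y)\,dy$. So we can choose $u_0$ with
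$$|V(u_0)|\ge\tfrac12\|V\|_\infty\gtrsim h^{1/2}A. \tag{6}$$
Since $V(u_0)=O(e^{-|u_0|})$, the radius $t_0=e^{u_0}$ lies in $[L^{-O(1)},L^{O(1)}]$. Set $\nu=\xi/t_0$.

The Landau–Kolmogorov inequality states that $\|V'\|_\infty\le C_m\|V\|_\infty^{1-1/m}\|V^{(m)}\|_\infty^{1/m}$. Here $\|V^{(m)}\|_\infty=O(T^{-m})$ and $\|V\|_\infty\ge L^{-O(1)}$. As $m$ is arbitrary,
$$\|V'\|_\infty\lesssim|V(u_0)|/T. \tag{7}$$

**Differences along a ray.** Fix $v$ and a center $c$ as in the lemma, so that $\|c\|\le t_0TL^{-\eta}$. Put
$$y=\langle v,c\rangle/t_0,\qquad \phi(u)=\log\|e^uv-c\|=u+\tfrac12\log\big(1-2e^{-u}\langle v,c\rangle+e^{-2u}\|c\|^2\big).$$
On $|u-u_0|\le4T$, the function $\phi(u)-u$ and each of its derivatives are $O(T)$. Moreover, $\phi(u)=u-y+O(T^2)$. Define
$$H(u)=\frac{K_c(e^uv)}{\cosh u}=\mu(u)F(\phi(u)),\qquad\mu(u)=\frac{\cosh\phi(u)}{\cosh u}.$$
The function $\mu-1$ and each of its derivatives are also $O(T)$. All these bounds are uniform in $c$ and $v$.

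Fix an integer $k\ge s+2$, unrelated to the clause width. For $u\in I=[u_0-2T,u_0+2T]$, let
$$D(u)=\sum_{l=0}^k(-1)^{k-l}\binom klH(u+lh).$$
We claim that
$$\|D\|_{L^2(I)}\lesssim A,\qquad\sup_I|D|\lesssim h^s. \tag{8}$$

Split $H$ into the terms $\mu\cdot(F_i\circ\phi)$. A $k$th difference is $h^k$ times an average of the $k$th derivative. So by (4), a term with $i\le j$ contributes $O(2^{(i-j)k}b_i)$ to the $L^2$ norm. A term with $i>j$ contributes
$$O(\|F_i\|_{[T]})=O\big((T/T_i)^{1/2}b_i\big)=O\big(2^{3(i-j)/8}b_i\big).$$
Now $b_i\le2^{-i(s+1/2-o(1))}$ and $3/8<s+1/2<k$, so both sums are $\lesssim A$.

If $s=0$, the second bound in (8) follows from $|H|\le1$. If $s>0$, use the same split with the second bound of (4).

**The mean.** Let $\lambda=(e^{-\mathrm i\xi h}-1)^k$, whose modulus is bounded above and below by positive constants. Move the differences from $H$ to the other factors. Since $L(\chi_{u_0}(u-lh)-\chi_{u_0}(u))$ is a bump,
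$$\int D\chi_{u_0}e^{\mathrm i\xi u}\,du=\int H(u)e^{\mathrm i\xi u}\big(\lambda\chi_{u_0}(u)+L^{-1}E_1(u)\big)\,du$$
for a bump $E_1$.

Substitute $u=\phi^{-1}(z)=z+y+\epsilon(z)$, where $\epsilon^{(m)}=O(T^{2-m})$ for each $m\ge0$. Since $\xi T^2=O(L^{-2})$, the $m$th derivative of $e^{\mathrm i\xi\epsilon}-1$ is $O(L^{-2}T^{-m})$. The same bound holds for $\mu-1$, for the Jacobian minus $1$, and for $\chi_{u_0}(z+y+\epsilon)-\chi_{u_0-y}(z)$. So the integral equals
$$e^{\mathrm i\xi y}\Big(\lambda V(u_0-y)+L^{-1}\int FE_2e^{\mathrm i\xi z}\,dz\Big)$$
for a bump $E_2$.

By (5) and (6), the second term is $\lesssim L^{-1/2}|V(u_0)|$. By (7), $|V(u_0-y)-V(u_0)|\lesssim L^{-\eta}|V(u_0)|$.

Now draw $u$ uniformly from $I$ and put
$$X=\frac{4T}{\lambda V(u_0)}\,\chi_{u_0}(u)\,e^{\mathrm i\xi u}D(u).$$
Since $\xi y=\nu\langle v,c\rangle$, the computation above together with (6) and (8) gives
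$$\big|\mathsf EX-e^{\mathrm i\nu\langle v,c\rangle}\big|\lesssim L^{-\eta},\qquad\mathsf E|X|^2\lesssim L,\qquad|X|\lesssim L. \tag{9}$$

The variable $X$ is a weighted sum of $K_c$ over $k+1$ sites, and neither the sites nor the weights depend on $c$. The weights are at most $L^{O(1)}$. Their sum contains a $k$th difference of $1/\cosh$, so it is $\lesssim Th^{k-s-1}\le Th$.

**Rounding.** Let $\tau=L^{-C'}$ for a large constant $C'$. The advice gives $j$, and gives $u_0$, $\xi$ and $V(u_0)$ to $O(\log L)$ bits. From the first $O(\log L)$ bits of $(u-u_0)/T$, compute rational approximations of the weights to within $\tau$ and of the sites to within $\tau t_0$.

This moves each argument of $f$ by $O(\tau)$. Since $f$ is monotone, $\int|f(z+\tau')-f(z-\tau')|\,dz\le2\tau'$ for every $\tau'>0$. So each kernel value changes by $O(\tau/T)$ in expectation, and the first two bounds of (9) survive.

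The third bound also survives. For $s=0$ it used only $|K_c|\le1$. For $s>0$, Hölder continuity bounds the pointwise change in $X$ by $\tau^{\Omega(1)}L^{O(1)}$.

**Sampling.** Average $\lceil L^{1+2\eta}\rceil$ independent copies of the rounded variable. For fixed $c$, Bernstein's inequality and (9) bound the probability of a deviation of $L^{-\eta/2}$ by $\exp(-L^{\eta-o(1)})$.

To handle all centers at once, note that only $L^{O(1)}$ sites can occur. The values $\lfloor K_c(x)/\tau\rfloor$ at these sites are determined by the position of $c$ relative to $L^{O(1)}$ spheres. They therefore form $L^{O(1)}$ patterns. Take a union bound over one admissible center for each pattern. Between centers with the same pattern, the average and its expectation change by at most $\tau L^{O(1)}$. This proves the statement about waves.

**The constant function.** Let $\mathrm{drop}(z)=\kappa((1-z)t_0)-\kappa((1+z)t_0)$, which is nondecreasing and at most $1$.

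Consider a successful sample above at $c=0$. Its sites have norm $t_0(1+o(1))$, and its weights have sum $o(1)$ and absolute sum $L^{O(1)}$. Its weighted kernel sum is $1+o(1)$. Hence $\mathrm{drop}(1/4)\ge L^{-O(1)}$.

Split $[1/4,1/2]$ into $\lceil L\rceil$ equal intervals. On one of them, $\mathrm{drop}$ grows by a factor of at most $1+O(L^{-1}\log L)$. Let $z$ be its midpoint, and put weights $\pm1/\mathrm{drop}(z)$ at $(1\mp z)t_0e_1$. Since $\|c\|\le t_0L^{-3}$, their weighted kernel sum is $1+O(L^{-1}\log L)$. This remains true after rounding to $O(\log L)$ bits. Include these two weighted sites in the advice. ∎

### A.3 Encoding a formula at one wavelength

*Proof of Lemma 7.* Use Section 4.1 with groups $1,\dots,d$. For each block prime, fix an integer $\iota_{\mathfrak p}$ with $\iota_{\mathfrak p}^2\equiv-1\pmod{\mathfrak p}$. If $\mathfrak p$ is in group $i$, put
$$u_{\mathfrak p}=e_1+\iota_{\mathfrak p}e_{\max(i,2)}.$$
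A point $\theta\in\mathbb Z^d$ gives this block the residue $\langle u_{\mathfrak p},\theta\rangle\bmod\mathfrak p$.

**Every assignment has a short representative.** Let $I$ be a set of block primes, with product $P_I$. The Gaussian integers $X+\mathrm iY$ with $X+\iota_{\mathfrak p}Y\equiv0$ for all $\mathfrak p\in I$ form an ideal of index $P_I$. It has a generator $\varpi_I$ with $|\varpi_I|^2=P_I$, so each residue class has a representative of modulus at most $\sqrt{P_I}$.

Apply this to the primes of groups $1$ and $2$ to choose $(\theta_1,\theta_2)$. For each $i\ge3$, choose $\theta_i$ by the Chinese remainder theorem. Thus every assignment occurs with $\|\theta\|\le2^{N/d+o(N)}$.

**Fourier expansion.** Expand each clause in the characters of the at most $k$ residues it reads. On $\mathbb Z^d$, minus the number of violated clauses becomes a constant plus a combination of functions $e^{2\pi\mathrm i\langle\varphi,\theta\rangle}$, where
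$$\varphi=\sum_{\mathfrak p\in I}\frac{n_{\mathfrak p}}{\mathfrak p}\,u_{\mathfrak p},\qquad 1\le|I|\le k,\qquad n_{\mathfrak p}\not\equiv0\pmod{\mathfrak p}. \tag{10}$$
The number of terms and the absolute sum of the coefficients are $2^{o(N)}$. Adding an integer vector to $\varphi$ does not change these functions on $\mathbb Z^d$. We use this freedom to give all frequencies the same length.

**A supply of rotations.** Let $R=4\log_2P$. Draw Gaussian integers $z_1,\dots,z_R$ whose real and imaginary parts are independent and uniform in $\{1,\dots,P^4\}$. A given block prime divides $|z_l|^2$ with probability $O(N^{-3})$. So with probability $1-o(1)$, no block prime divides any of these norms.

The substitutions $\mathrm i\mapsto\iota_{\mathfrak p}$ then send each $\bar z_l/z_l$ to an element of $G_I=\prod_{\mathfrak p\in I}\mathbb F_{\mathfrak p}^*$. We claim that with probability $1-o(1)$, for every $I$ with $|I|\le k$, the subset products of these elements cover $G_I$.

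Suppose first that the $z_l$ are exactly uniform modulo $P_I$, and condition on their being units modulo $P_I$. The map $X+\mathrm iY\mapsto(X+\iota_{\mathfrak p}Y,\,X-\iota_{\mathfrak p}Y)$ identifies $\mathbb Z[\mathrm i]/\mathfrak p$ with $\mathbb F_{\mathfrak p}^2$. Hence the $R$ images are independent and uniform in $G_I$.

The products over distinct nonempty subsets are uniform and pairwise independent. By Chebyshev's inequality, some element of $G_I$ is missed with probability at most $|G_I|^2/(2^R-1)\le2P^{-2}$. The actual residues are within total variation distance $2RP^{-3}$ of uniform. A union bound over the at most $P$ sets $I$ proves the claim.

Let $\rho$ be the product of the least positive integer denominators of the numbers $\bar z_l/z_l$. Then $\rho$ is coprime to all block primes, and
$$\log\rho=O(\log^2P)=o(N).$$
Each denominator is $1$ or the hypotenuse of a primitive Pythagorean triple. So all prime factors of $\rho$ are $1$ modulo $4$.

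Each subset product is a point $\cos\vartheta+\mathrm i\sin\vartheta$ of the unit circle with denominator dividing $\rho$. For any $(t_{\mathfrak p})\in G_I$, exhaustive search finds one with
$$\cos\vartheta\pm\iota_{\mathfrak p}\sin\vartheta\equiv t_{\mathfrak p}^{\pm1}\pmod{\mathfrak p}\qquad(\mathfrak p\in I).$$
Modulo $\mathfrak p$, the rotation by $\vartheta$ in a coordinate plane $(e_i,e_{i'})$ multiplies $e_i+\iota_{\mathfrak p}e_{i'}$ by $t_{\mathfrak p}^{-1}$. It is the identity if $t_{\mathfrak p}=1$, and it sends $e_i$ to $e_{i'}$ if $t_{\mathfrak p}=\iota_{\mathfrak p}$.

**Moving frequencies to a sphere.** Put $\sigma=\rho^{d-1}$, and take $\varphi$ as in (10). Regard $\varpi_I^2$ as an integer vector $x$ of length $P_I$ in the plane $(e_1,e_2)$.

Write $\varpi_I=X+\mathrm iY$. For $\mathfrak p\in I$ we have $Y\equiv\iota_{\mathfrak p}X$. Also $X\not\equiv0$, since $\mathfrak p^2\nmid P_I$. Therefore
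$$x\equiv2X^2(e_1+\iota_{\mathfrak p}e_2)\pmod{\mathfrak p},$$
with a nonzero coefficient.

Apply $d-1$ rotations to $x$. The first acts in $(e_1,e_2)$ and changes this coefficient to $\sigma^{-1}n_{\mathfrak p}P_I/\mathfrak p$ modulo each $\mathfrak p\in I$. Then, for $i=3,\dots,d$, rotate in $(e_2,e_i)$, taking $t_{\mathfrak p}=\iota_{\mathfrak p}$ for primes of group $i$ and $t_{\mathfrak p}=1$ for the others.

Call the result $x'$. Then $\sigma x'$ is an integer vector, congruent to $P_I\varphi$ modulo every $\mathfrak p\in I$. Hence $\sigma x'/P_I$ has length $\sigma$ and differs from $\varphi$ by an integer vector.

Replace every frequency in this way, and let $W_0$ be the real part of the resulting sum, including its constant. On $\mathbb Z^d$, it equals minus the number of violated clauses. It is $\Lambda$-Lipschitz in the maximum norm, for a computable integer $\Lambda=2^{o(N)}$.

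**Points off the lattice.** All prime factors of $\sigma$ are $1$ modulo $4$. So $\sigma^2=X_0^2+Y_0^2$ for some coprime $X_0,Y_0$, which exhaustive search finds. For each coordinate $i$, pick $i'\ne i$ and take the three integer vectors
$$X_0e_i+Y_0e_{i'},\qquad X_0e_i-Y_0e_{i'},\qquad\sigma e_i,$$
all of length $\sigma$. Since $\gcd(2X_0,\sigma)=1$, the vector $e_i$ is an integer combination of them with absolute coefficient sum at most $4\sigma$. Let
$$\mathrm{Pen}(\theta)=\sum_x\big(1-\cos2\pi\langle x,\theta\rangle\big),$$
summed over these $3d$ vectors. This function vanishes on $\mathbb Z^d$.

Suppose $\theta$ has maximum-norm distance $\Delta$ from $\mathbb Z^d$. Then some $\langle x,\theta\rangle$ is at least $\Delta/(4\sigma)$ from the integers. Since $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we get $\mathrm{Pen}(\theta)\ge\Delta^2/(2\sigma^2)$.

Define
$$\widetilde W=2+8\big(W_0-2\Lambda^2\sigma^2\,\mathrm{Pen}\big).$$
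At a lattice point that encodes a satisfying assignment, $\widetilde W=2$. If the formula is unsatisfiable, then at every point
$$\widetilde W\le2+8(-1+\Lambda\Delta-\Lambda^2\Delta^2)\le-4 .$$

Round the coefficients to rationals with total error at most $1$, and put $W(y)=\widetilde W(y/(2\pi\sigma))$. Every nonzero frequency is now a rational unit vector of $o(N)$ bits. Since $\sigma=2^{o(N)}$, a satisfying point has norm at most $2^{N/d+o(N)}$. Every search above takes time $2^{o(N)}$. ∎
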